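# Steps Beyond the Lipschitz Limit for the Modified Spectral FR Method Without Line Search on Convex Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract:** The modified spectral FR conjugate gradient method can be run without line search by taking $\alpha_k=-\delta g_k^Td_k/\|d_k\|^2$. Its convergence theory requires $\delta=O(1/L)$, where $L$ is the Lipschitz constant of the gradient. For a quadratic with Hessian spectrum in $[m,L]$, $m>0$, we prove that $\delta\le c/\sqrt{L\gamma}$ suffices. Here $\gamma$ is the Rayleigh quotient of the initial gradient and $c$ is a small absolute constant. In this range, in every dimension and without restarts, each step multiplies the objective error by at most $1-\delta m/3$. When $\gamma=O(m)$, the largest such $\delta$ gives the accelerated $\sqrt{L/m}$ rate. For this estimate, the range of $\delta$ is optimal up to the value of $c$.

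**Key words:** Unconstrained optimization; conjugate gradient method; fixed step formula; linear convergence; acceleration

## 1 Introduction

Conjugate gradient methods are a standard choice for minimizing a smooth function $f:\mathbb R^n\to\mathbb R$ when $n$ is large, since they store only a few vectors. They have the form
$$x_{k+1}=x_k+\alpha_kd_k, \tag{1}$$
where $d_k$ combines the gradient $g_k=\nabla f(x_k)$ with $d_{k-1}$. The first nonlinear method of this kind is due to Fletcher and Reeves (FR) [1]. To avoid a line search, Sun and Zhang [2] proposed
$$\alpha_k=-\delta\,\frac{g_k^Td_k}{d_k^TQ_kd_k}, \tag{2}$$
with $Q_k$ positive definite. Zhang, Zhou and Li [3] modified the FR direction to
$$d_0=-g_0,\qquad d_k=-\theta_kg_k+\frac{\|g_k\|^2}{\|g_{k-1}\|^2}d_{k-1},\qquad \theta_k=\frac{d_{k-1}^T(g_k-g_{k-1})}{\|g_{k-1}\|^2}, \tag{3}$$
which is a descent direction for any step lengths.

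Du and Chen [4] combined (2) with (3) and proved $\liminf\|g_k\|=0$ when the initial level set is bounded and the gradient is $L$-Lipschitz. For the simplest choice $Q_k=I$, their condition on the step is $\delta<1/L$. Related results for closed-form or constant steps were obtained by Chen and Sun [5], Labat and Idier [6], and Dai [7]. To our knowledge, every convergence theorem for (2) with $Q_k=I$ requires $\delta=O(1/L)$.

Less is known about rates. Das Gupta, Freund, Sun and Taylor [8] gave a nonasymptotic bound for FR with exact line search on strongly convex functions, but its contraction factor tends to 1. Neumaier, Kimiaei and Azmi [9] proved linear convergence for a direction closely related to (3), using restarts and a line search.

The restriction $\delta=O(1/L)$ looks unavoidable. The first iteration is a steepest descent step with step length $\delta$, and in one dimension so is every iteration. We ask whether it really is the limit of the method. For a quadratic with Hessian $H$, the answer depends on
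$$\gamma=\frac{g_0^THg_0}{\|g_0\|^2}. \tag{4}$$
Suppose the spectrum of $H$ lies in $[m,L]$, $m>0$, and $\delta\le c/\sqrt{L\gamma}$. We show that the curvature along $d_k$ never exceeds $2\gamma$, and that the objective error contracts by at least the factor $1-\delta m/3$ at every step. So $\delta$ may exceed $1/L$ by a factor of order $\sqrt{L/\gamma}$, and the rate bound improves by the same factor. Long steps are known to accelerate steepest descent when they follow a designed schedule [10, 11]. Here there is one constant parameter, $m$ need not be known, and $f$ decreases monotonically.

Two ideas in the proof come from mechanics. The quantities $J_k$ and $M_k$ below are modelled on Joachimsthal's integral and on the generating function of the integrals of geodesic flow on an ellipsoid [12]. Lemma 4 follows the usual construction of an adiabatic invariant [13].

Section 2 states the algorithm and proves four lemmas. Section 3 gives the convergence theorem, its sharpness and the resulting iteration counts. Section 4 contains an example and some remarks.

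## 2 Algorithm and lemmas

**Assumption.** $f(x)=f^*+\frac12(x-x^*)^TH(x-x^*)$, where $H$ is symmetric with eigenvalues in $[m,L]$, $m>0$, and $x_0\ne x^*$.

**Algorithm.**

**Step 0.** Choose $x_0$ and $\delta>0$. Put $d_0=-g_0$ and $k=0$.

**Step 1.** Compute $x_{k+1}$ from (1) and (2) with $Q_k=I$. Stop if $g_{k+1}=0$.

**Step 2.** Compute $d_{k+1}$ from (3), increase $k$ by one and return to Step 1.

Replacing $(f,\delta)$ by $(f/L,\delta L)$ does not change the iterates. In this section and in the proof of Theorem 5 we therefore take
$$L=1,\qquad m\le\gamma\le1,\qquad \varepsilon=\delta\sqrt\gamma .$$
We assume that $\varepsilon$ is below a sufficiently small absolute constant; $\delta$ itself may be large. All constants in $O(\cdot)$ and $\lesssim$ are absolute.

Put $p_k=d_k/\|g_k\|^2$. For $k\ge1$ put $a_k=\|p_{k-1}\|^2$ and $h_k=p_{k-1}^THp_{k-1}$. By induction, (1)–(3) give
$$g_k^Tp_k=-1,\qquad g_k^Tp_{k-1}=\theta_k-1,\qquad \theta_k=\delta h_k/a_k, \tag{5}$$
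$$x_k=x_{k-1}+\frac{\delta}{a_k}p_{k-1},\qquad g_k=g_{k-1}+\frac{\theta_k}{h_k}Hp_{k-1},\qquad p_k=p_{k-1}-\frac{\theta_k}{\|g_k\|^2}g_k. \tag{6}$$
Thus $\theta_k/\delta$ is the curvature along $d_{k-1}$. With $\zeta(t)=t(2-t)/\delta$, define
$$J_k=\|g_k\|^2h_k,\qquad \tilde J_k=\|g_k\|^2h_{k+1},\qquad w_k=\theta_k^2/J_k,\qquad \zeta_k=\zeta(\theta_k).$$
For complex $z$ with $|z|<1$, let $R=(I-zH)^{-1}$ and define the analytic functions
$$X_k=\frac{g_k^TRg_k}{\|g_k\|^2},\qquad Y_k=\frac{p_{k-1}^THRp_{k-1}}{h_k},\qquad B_k=g_k^THRp_{k-1},\qquad C_k=g_k^THRp_k .$$
Note that $X_k(0)=Y_k(0)=1$. Write $SF=(F-F(0))/z$, so that $SR=HR$.

When $k$ is fixed we drop it, and write the subscript $+$ for $k+1$. Put
$$\begin{gathered}
M=JXY-zB^2-\theta B,\qquad D=Y-X,\qquad E=Y_+-X,\\
P=B+C+\zeta Y,\qquad N=C+B_++\zeta X,\\
\pi=P(0),\qquad \nu=N(0),\qquad q=\theta/\tilde J,\qquad q'=\theta_+/J_+ .
\end{gathered}$$
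The number $J$ will bound the curvature, and $M$ is nearly conserved. The functions $P$ and $D$ measure how much the iteration oscillates.

**Lemma 1** *As long as the gradients involved are nonzero,*
$$\theta_+-\theta=-\frac{\theta^2\pi}{J+\theta\zeta},\qquad \tilde J=J+\theta(\zeta-\pi),\qquad J_+=\tilde J+\theta_+(\nu-\zeta), \tag{7}$$
$$M_+-M=(\theta_+-\theta)\,C, \tag{8}$$
*and*
$$\begin{aligned}
E&=D-q(P-\pi Y), & N&=P+\theta E/z-\zeta D+(\theta_+-\theta)SY_+,\\
D_+&=E-q'(N-\nu X),\quad & P_+&=N+\theta_+D_+/z+\zeta E+(\zeta_+-\zeta)Y_+ .
\end{aligned} \tag{9}$$

**Proof.** The updates of $p$ and $g$ in (6) give, respectively,
$$B-C=\theta SX,\qquad \tilde JY_+=JY-\theta(B+C), \tag{10}$$
$$B_+-C=\theta_+SY_+,\qquad J_+X_+=\tilde JX+\theta_+(C+B_+). \tag{11}$$
Setting $z=0$ gives the last two formulas in (7). By (5) and (6),
$$a_+=a+\theta(2-\theta)/\|g\|^2=a(1+\theta\zeta/J). \tag{12}$$
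Hence $\theta_+/\theta=\tilde J/(J+\theta\zeta)$, which is the first formula in (7).

Multiply the second equation of (10) by $X$ and use $\theta X=\theta+z(B-C)$. Multiply the second equation of (11) by $Y_+$ and use $\theta_+Y_+=\theta_++z(B_+-C)$. The results are
$$M=\tilde JXY_+-zC^2+\theta C,\qquad M_+=\tilde JXY_+-zC^2+\theta_+C,$$
which prove (8).

By (7), the second equations of (10) and (11) read $Y_+-Y=-q(P-\pi Y)$ and $X_+-X=q'(N-\nu X)$. These give the left column of (9). The right column follows from $B_+-B=\theta_+SY_+-\theta SX$ and $C_+-C=\theta_+SD_+$. ∎

Call an index $k\ge1$ *regular* if $\theta_k\le\frac14$ and $J_k\le2\gamma$.

**Lemma 2** *If $k$ is regular, then $g_k\ne0$, $g_{k+1}\ne0$, and*
$$\theta\le2\delta J\le4\varepsilon,\qquad \theta\le3\varepsilon\sqrt J,\qquad 0<\zeta\le4J\le6\sqrt J.$$
*On $|z|\le\frac12$, the functions $X,Y,SX,SY,Y_+,SY_+$ are bounded by 2, and $B,C,P,N$ are $O(\sqrt J)$. The ratios $\theta_+/\theta$, $\tilde J/J$ and $J_+/J$ are $1+O(\varepsilon)$.*

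**Proof.** By (5) and the Cauchy–Schwarz inequality, $(1-\theta)^2\le\|g\|^2a$. So $g\neq0$ and
$$(1-\theta)^2\,\theta/\delta\le J. \tag{13}$$
This gives $\theta\le2\delta J$, and the other displayed bounds follow from $J\le2\gamma\le2$.

Since $\|H\|\le1$ and $\|R\|\le2$, the bounds by 2 hold and $|B|\le2\sqrt J$. By (10), $C$ and $P$ are $O(\sqrt J)$. Now (7) gives the claims on $\theta_+$ and $\tilde J$. In particular $\theta_+<1$, so $g_{k+1}\ne0$. Finally, (11) gives $N=O(\sqrt J)$, and (7) gives the claim on $J_+$. ∎

Let $r\le\frac14$ be a small absolute constant. It is fixed in the proof of Lemma 4, using only Lemma 2. Let $\|\cdot\|_r$ be the supremum norm on $|z|\le r$, and put
$$\Omega_k=\|P_k\|_r+\sqrt{J_k}\,\|D_k\|_r .$$
For regular $k$ we have $|\pi_k|\le\Omega_k\lesssim\sqrt{J_k}$. The next lemma shows that, after summation over $k$, the scalar $\pi_k$ controls all of $\Omega_k$. This is what makes the final result independent of the dimension.

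**Lemma 3** *If $1,\dots,K$ are regular, then*
$$\sum_{k<K}w_k\Omega_k^2\lesssim\varepsilon\gamma+\sum_{k<K}w_k\pi_k^2 .$$

**Proof.** Put $\eta=|\pi|+\varepsilon\Omega$. By (7) and Lemma 2,
$$|\theta_+-\theta|\le w|\pi|,\qquad |\zeta_+-\zeta|\le 2w|\pi|/\delta\le4\theta|\pi|,$$
and both quantities are $O(\theta\eta/\sqrt J)$. The first equation of (9) gives $\|E\|_r\lesssim\Omega/\sqrt J$. Since $E(0)=0$, also $\|E/z\|_r\lesssim\Omega/\sqrt J$. The equation for $N$ at $z=0$ then gives $|\nu|\lesssim\eta$.

Fix $z$ with $|z|=\frac12$, and put
$$s=|\operatorname{Im}z|,\qquad \sigma=|P(z)|+\sqrt J\,|D(z)|+\eta .$$
At this point (9) becomes
$$\begin{aligned}
E&=D-qP+O(\theta\eta/J), & N&=(1-\zeta q)P+(\theta/z-\zeta)E+O(\theta\eta/\sqrt J),\\
D_+&=E-q'N+O(\theta\eta/J),\quad & P_+&=(1+\zeta q')N+(\theta_+/z+\zeta)D_++O(\theta\eta/\sqrt J).
\end{aligned}$$
In particular, $|N|$, $|P_+|$, $\sqrt J|E|$ and $\sqrt J|D_+|$ are $O(\sigma)$.

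All coefficients in these four equations are real except $1/z$. Therefore, up to errors $O(\theta\eta\sigma/J)$,
$$\begin{aligned}
\operatorname{Im}(\bar EP)&=\operatorname{Im}(\bar DP),\\
\operatorname{Im}(\bar EN)&=(1-\zeta q)\operatorname{Im}(\bar EP)+\theta|E|^2\operatorname{Im}(1/z),\\
\operatorname{Im}(\bar D_+N)&=\operatorname{Im}(\bar EN),\\
\operatorname{Im}(\bar D_+P_+)&=(1+\zeta q')\operatorname{Im}(\bar D_+N)+\theta_+|D_+|^2\operatorname{Im}(1/z).
\end{aligned}$$
By (7),
$$(1-\zeta q)(1+\zeta q')-1=\zeta\,\frac{\tilde J(\theta_+-\theta)-\theta\theta_+\nu}{\tilde JJ_+}=O(\theta\eta/J).$$
Since $|D|,|D_+|\le4$, both $\bar DP$ and $\bar D_+P_+$ are $O(\sigma)$. Combining these facts,
$$\theta_+\operatorname{Im}(\bar D_+P_+)-\theta\operatorname{Im}(\bar DP)=\operatorname{Im}(1/z)\left[(1+\zeta q')\theta^2|E|^2+\theta\theta_+|D_+|^2\right]+O(w\eta\sigma).$$
Sum over $1\le k<K$; all sums below have this range. The boundary terms are $O(\varepsilon\gamma)$, because $\theta|DP|\lesssim\theta\sqrt J\lesssim\varepsilon J$. Also $|\operatorname{Im}(1/z)|=4s$ and $\theta_1^2|D_1|^2\lesssim\varepsilon^2\gamma$. Hence
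$$s\sum wJ|D|^2\lesssim\varepsilon\gamma+\sum w\eta\sigma. \tag{14}$$

Next put $\sigma'=\sqrt J|D|+\eta+\varepsilon\sigma$. From (9) we get $N=P+O(\sigma')$ and
$$D_+-D=-\frac\theta J\bigl(2P+O(\sigma')\bigr),\qquad \sqrt J|D_+|\lesssim\sigma',\qquad |P_+-P|\lesssim\frac{\theta\sigma}{\sqrt J}.$$
It follows that
$$\theta_+\operatorname{Re}(\bar D_+P_+)-\theta\operatorname{Re}(\bar DP)=-2w|P|^2+O(w\sigma\sigma').$$
Since $\sigma^2\lesssim|P|^2+\sigma\sigma'$, summation gives $\sum w\sigma^2\lesssim\varepsilon\gamma+\sum w\sigma\sigma'$. For small $\varepsilon$, Young's inequality turns this into
$$\sum w\sigma^2\lesssim\varepsilon\gamma+\sum w\,(J|D|^2+\eta^2).$$
Together with (14) and $\eta\le\sigma$, this gives $s\sum w\sigma^2\lesssim\varepsilon\gamma+\sum w\eta\sigma$. Multiplying by $s$ and using Young's inequality again,
$$s^2\sum w\sigma^2\lesssim\varepsilon\gamma+\sum w\eta^2. \tag{15}$$

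On $|z|=\frac12$ we have $|1-4z^2|=4s$. For $F$ analytic in the unit disc, Cauchy's formula applied to $(1-4z^2)F$ therefore gives
$$\|F\|_r^2\lesssim\int_{|z|=1/2}s^2|F|^2\,|dz| .$$
Apply this to $P_k$ and $D_k$, and integrate (15). We obtain
$$\sum w\Omega^2\lesssim\varepsilon\gamma+\sum w\pi^2+\varepsilon^2\sum w\Omega^2 ,$$
and the last term is absorbed by the left side. ∎

By (7) and (8), the increment of $M_k(0)$ is approximately $-\frac12w\pi^2$, plus a term of no fixed sign that is linear in $\theta_+-\theta$. We now remove that term.

**Lemma 4** *To each regular $k$ one can attach a continuous, piecewise $C^1$ function $\mathcal J_k$ on $[0,\infty)$ such that*
$$\mathcal J_k(t)=J_k(1+O(\varepsilon)),\qquad t\mathcal J_k'(t)=O(\varepsilon J_k),\qquad \mathcal J_k(\theta_k)=J_k+O(\theta_k\Omega_k). \tag{16}$$
*Put $\Lambda_k=\mathcal J_k(0)$. If $k$ and $k+1$ are both regular, then*
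$$\Lambda_{k+1}-\Lambda_k=-\tfrac12w_k\pi_k^2+O(\varepsilon w_k\Omega_k^2),\qquad \sup_t|\mathcal J_{k+1}(t)-\mathcal J_k(t)|\lesssim w_k\Omega_k^2. \tag{17}$$

**Proof.** Let $\mathcal A$ be the real Banach algebra of functions that are continuous on $|z|\le r$, analytic inside and real on the real axis, with norm $\|\cdot\|_r$. On $\mathcal A$, the operator $S$ has norm at most $2/r$. For $U\in\mathcal A$ put
$$b_\pm(t,U)=\tfrac12\bigl(-\zeta(t)U\pm tSU\bigr).$$
By (10) and the definition of $P$,
$$B_k=b_+(\theta_k,X_k)+\tfrac12(P_k-\zeta_kD_k),\qquad C_k=b_-(\theta_k,X_k)+\tfrac12(P_k-\zeta_kD_k). \tag{18}$$

*(a) An implicit function.* Consider the open convex set
$$\mathcal U=\{(t,A)\in\mathbb R\times\mathcal A:\ 0<j<3\gamma,\ \ \|A-j\|_r<j/8,\ \ |t|<4\delta j\},\qquad j:=A(0).$$
For $(t,A)\in\mathcal U$ we solve
$$Z=A+z\,b_+(t,U)^2+t\,b_+(t,U),\qquad U=(Z/Z(0))^{1/2}, \tag{19}$$
in the ball $\|Z-j\|_r\le j/4$.

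Suppose $\varepsilon\le r$. Until $r$ is fixed, all constants are independent of $r$. On the ball we have $\|Z/Z(0)-1\|_r\le\frac23$, so $Z\mapsto U$ is smooth, bounded and $O(1/j)$-Lipschitz. On $\mathcal U$ we have $|t|\lesssim\varepsilon\sqrt j$ and $|\zeta(t)|\lesssim\sqrt j$, so the linear maps $b_\pm(t,\cdot)$ have norm $O(\sqrt j)$. The last two terms of (19) therefore have norm $O(rj)$ and are $O(r)$-Lipschitz in $Z$. Also, for regular $k$, Lemma 2 shows that the three functions
$$M_k,\qquad J_kX_k^2,\qquad \hat M_k:=J_kX_k^2-z\,b_+(\theta_k,X_k)^2-\theta_kb_+(\theta_k,X_k)$$
are within $O(rJ_k)$ of the constant $J_k$.

Fix $r$ so that these three bounds are at most $j/16$, $\frac12$ and $J_k/100$, respectively. By the contraction principle, (19) has a unique solution in the ball, and it lies in the interior. By the implicit function theorem, $U=U(t,A)$ is smooth. Differentiating (19) gives
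$$\|\partial_AU\|\lesssim 1/j,\qquad \|\partial_tU\|_r\lesssim(1+1/\delta)/\sqrt j .$$
Hence the maps $F_\pm(t,A)=b_\pm(t,U(t,A))$ satisfy
$$\|F_\pm\|_r\lesssim\sqrt j,\qquad \|\partial_AF_\pm\|\lesssim1/\sqrt j,\qquad \|\partial_tF_\pm\|_r\lesssim1+1/\delta. \tag{20}$$

For regular $k$, both $(\theta,M)$ and $(\theta,\hat M)$ lie in $\mathcal U$, and uniqueness gives $U(\theta,\hat M)=X$. By (18), $\|M-\hat M\|_r\lesssim\sqrt J\,\Omega$. So $\|U(\theta,M)-X\|_r\lesssim\Omega/\sqrt J$. Both $U(\theta,M)$ and $X$ equal 1 at $z=0$, so (18) yields
$$\|B-F_+(\theta,M)\|_r+\|C-F_-(\theta,M)\|_r\lesssim\Omega,\qquad \bigl(C-F_-(\theta,M)\bigr)(0)=\frac\pi2+O(\varepsilon\Omega). \tag{21}$$

*(b) Definition of $\mathcal J_k$.* Let $\Gamma_k$ solve the differential equation in $\mathcal A$
$$\frac{d\Gamma_k}{dt}=F_-(t,\Gamma_k),\qquad \Gamma_k(\theta_k)=M_k .$$
On $[0,3\delta J_k]$ the solution moves by $O(\delta J_k^{3/2})=O(\varepsilon J_k)$. It therefore exists on this interval, with $(t,\Gamma_k(t))\in\mathcal U$.

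Let $\Lambda_k$ be the value of $\Gamma_k(0)$ at $z=0$. Since $M_k(0)=J_k-\theta_kB_k(0)$, we have $\Lambda_k=J_k(1+O(\varepsilon))$. Put $t_k=\frac52\delta\Lambda_k$, which lies between $\theta_k$ and $3\delta J_k$. Define
$$\mathcal J_k(t)=\bigl[\Gamma_k(t)+tF_+(t,\Gamma_k(t))\bigr]_{z=0}\qquad(0\le t\le t_k),$$
and let $\mathcal J_k$ be constant for $t\ge t_k$. By (20),
$$|\mathcal J_k'|\lesssim\sqrt{J_k}+\delta J_k(1+1/\delta)\lesssim\varepsilon/\delta. \tag{22}$$
This gives the first two claims in (16). The third follows from (21).

*(c) Increments.* Put $e=M_+-\Gamma_k(\theta_+)$. By (20), the second derivative of $\Gamma_k$ is $O(1+1/\delta)$. So (8) and Taylor's formula give
$$e=(\theta_+-\theta)\bigl(C-F_-(\theta,M)\bigr)+O\bigl((1+1/\delta)(\theta_+-\theta)^2\bigr).$$
By (7) and Lemma 2, $\theta_+-\theta=-w\pi(1+O(\varepsilon))$ and $(1+1/\delta)w\lesssim\varepsilon$. Then (21) gives
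$$\|e\|_r\lesssim w\Omega^2,\qquad e(0)=-\tfrac12w\pi^2+O(\varepsilon w\Omega^2).$$
The solutions $\Gamma_{k+1}$ and $\Gamma_k$ differ by $e$ at $t=\theta_+$. Their common interval has length $O(\delta J)$, and $F_-$ is $O(1/\sqrt J)$-Lipschitz in $A$ there. Since $\delta\sqrt J\lesssim\varepsilon$, Gronwall's inequality gives
$$\|\Gamma_{k+1}(t)-\Gamma_k(t)-e\|_r\lesssim\varepsilon\|e\|_r$$
on that interval. Taking $t=0$ and $z=0$ proves the first claim in (17). The second follows from the same estimate, (20), (22) and $|t_{k+1}-t_k|\lesssim\delta\|e\|_r$. ∎

## 3 Convergence analysis for the algorithm

**Theorem 5** *There is an absolute constant $c>0$ with the following property. Suppose that the Assumption holds and*
$$0<\delta\le\frac{c}{\sqrt{L\gamma}},$$
*with $\gamma$ given by (4). Then the Algorithm generates an infinite sequence, and:*

*(i) $d_k^THd_k\le2\gamma\|d_k\|^2$ for every $k\ge0$.*

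*(ii) For every $k\ge0$,*
$$f(x_{k+1})-f^*\le\Bigl(1-\frac{\delta m}3\Bigr)\bigl(f(x_k)-f^*\bigr). \tag{23}$$

*(iii) The lines spanned by $g_k$ and by $d_k$ converge to the line spanned by one eigenvector of $H$. Its eigenvalue $\lambda$ satisfies $\lambda\le2\gamma$, and*
$$\lim_{k\to\infty}\frac{f(x_{k+1})-f^*}{f(x_k)-f^*}=(1-\delta\lambda)^2 .$$

**Proof.** (i) We have $\theta_1=\delta\gamma\le\varepsilon$ and
$$J_1=\gamma\,\|(I-\delta H)g_0\|^2/\|g_0\|^2\le\gamma(1+\varepsilon^2),$$
so the index 1 is regular. Suppose that $1,\dots,K$ are regular. By (17) and Lemma 3,
$$\Lambda_K+\Bigl(\frac12-O(\varepsilon)\Bigr)\sum_{k<K}w_k\pi_k^2\le\Lambda_1+O(\varepsilon^2\gamma).$$
By (16), it follows that $J_K\le(1+O(\varepsilon))\gamma$ and $\sum_{k<K}w_k\pi_k^2\lesssim\gamma$. The constants do not depend on $K$. For small $\varepsilon$, Lemma 2 now shows that $K+1$ is regular.

Hence all indices are regular, and Lemma 3 gives
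$$\sum_{k\ge1}w_k\Omega_k^2\lesssim\gamma. \tag{24}$$
By (13), $\theta_k/\delta\le(1+O(\varepsilon))\gamma\le2\gamma$, which is (i).

(ii) For $k\ge0$ put
$$V_k=2(f(x_k)-f^*)\|p_k\|^2,\qquad u_k=(x_k-x^*)^Tp_k .$$
Then $u_0=-V_0$ and $|u_k|\le\sqrt{V_k/m}$. By (5) and (6), $2(f(x_{k-1})-f(x_k))=\delta(2-\theta_k)/a_k$. That is,
$$\frac{f(x_k)-f^*}{f(x_{k-1})-f^*}=1-\frac{\delta(2-\theta_k)}{V_{k-1}}. \tag{25}$$
Since $\theta_k\le\frac14$, it suffices to prove $V_k\le5/m$ for all $k$.

Let $v_k=2(f(x_k)-f^*)a_k=V_{k-1}-\delta(2-\theta_k)$ and $\Delta_k=V_k-V_{k-1}$. From (6) and (12),
$$u_k-u_{k-1}=\delta-\frac{w_kv_k}\delta,\qquad \Delta_k=(2-\theta_k)\Bigl(\frac{w_kv_k}\delta-\delta\Bigr).$$
With $\varphi(t)=t/(2-t)$, summation gives
$$V_K+2u_K=-V_0-\sum_{k=1}^K\varphi(\theta_k)\Delta_k. \tag{26}$$

We bound this sum from below. For $0<t\le\frac14$ put
$$T_k(t)=\delta(2-t)+\delta^2\mathcal J_k(t)/t^2 .$$
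By (16), $T_k>0$ and $T_k'(t)\le-\delta^2J_k/t^3$. Also by (16),
$$\Delta_k=\frac{(2-\theta_k)w_k}\delta\bigl(V_{k-1}-T_k(\theta_k)+\xi_k\bigr),\qquad |\xi_k|\lesssim\delta^2\Omega_k/\theta_k .$$
Put $\chi(t)=\mathbf 1[t<\theta_k]-\mathbf 1[V_{k-1}\le T_k(t)]$. Since $T_k$ is decreasing, $\chi(t)\ne0$ implies
$$\chi(t)\bigl(V_{k-1}-T_k(\theta_k)\bigr)\ge|T_k(t)-T_k(\theta_k)| .$$
So $\chi(t)\Delta_k\ge-2w_k|\xi_k|/\delta$ for all $t$. Moreover, $\chi(t)\Delta_k\ge0$ unless $|T_k(t)-T_k(\theta_k)|\le|\xi_k|$.

For such exceptional $t$, the bound on $T_k'$ gives $|\theta_k^2/t^2-1|\lesssim\theta_k\Omega_k/J_k\lesssim\varepsilon$, and hence $|t-\theta_k|\lesssim w_k\Omega_k$. Since $0<\varphi'\le1$ and $w_k/\theta_k\le2\delta$, we obtain
$$\int_{\delta m}^{1/4}\chi(t)\Delta_k\,\varphi'(t)\,dt\ge-O(\delta^2w_k\Omega_k^2). \tag{27}$$

For $V\ge0$ define
$$\Phi_k(V)=\varphi(\delta m)V+\int_{\delta m}^{1/4}\min\{V,T_k(t)\}\,\varphi'(t)\,dt,$$
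so that $0\le\Phi_k(V)\le V$. Because $\delta m\le\theta_k\le\frac14$,
$$\varphi(\theta_k)=\varphi(\delta m)+\int_{\delta m}^{1/4}\mathbf 1[t<\theta_k]\,\varphi'(t)\,dt .$$
By concavity, $\mathbf 1[V_{k-1}\le T]\,\Delta_k\ge\min\{V_k,T\}-\min\{V_{k-1},T\}$ for every $T$. Thus (27) yields
$$\varphi(\theta_k)\Delta_k\ge\Phi_k(V_k)-\Phi_k(V_{k-1})-O(\delta^2w_k\Omega_k^2).$$
By (17),
$$|\Phi_{k+1}(V)-\Phi_k(V)|\lesssim\delta^2w_k\Omega_k^2\int_{\delta m}^\infty\frac{dt}{t^2}=\frac\delta m\,w_k\Omega_k^2 .$$
Summing and using (24),
$$\sum_{k=1}^K\varphi(\theta_k)\Delta_k\ge-V_0-O(\delta^2\gamma+\delta\gamma/m)\ge-V_0-O(\varepsilon/m).$$
Now (26) gives $mV_K-2\sqrt{mV_K}\le O(\varepsilon)$, so $mV_K\le5$ for small $\varepsilon$. Also $mV_0\le1$. This proves (ii).

(iii) We have $m/2\le J_k\le2\gamma$ and $w_k\ge\delta^2m^2/(2\gamma)$. So (24) gives $\|P_k\|_r\to0$ and $\|D_k\|_r\to0$. By (9), also $\|X_{k+1}-X_k\|_r\to0$.

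All $g_k$ and $p_k$ lie in the Krylov space generated by $H$ and $g_0$. On that space $H$ has simple eigenvalues $\lambda_i$, with orthonormal eigenvectors $y_i$. The functions $(1-z\lambda_i)^{-1}$ are linearly independent. Their coefficients in $X_k$, $Y_k$ and $B_k$ are
$$X_{ki}=\frac{(y_i^Tg_k)^2}{\|g_k\|^2},\qquad Y_{ki}=\frac{\lambda_i(y_i^Tp_{k-1})^2}{h_k},\qquad B_{ki}=\lambda_i(y_i^Tg_k)(y_i^Tp_{k-1}).$$
Since $P=2B-\theta SX+\zeta Y$, we get
$$Y_{ki}=X_{ki}+o(1),\qquad 2B_{ki}=(\theta_k\lambda_i-\zeta_k)X_{ki}+o(1).$$
But $B_{ki}^2=J_k\lambda_iX_{ki}Y_{ki}$. Therefore
$$X_{ki}^2\,\psi_k(\lambda_i)\to0,\qquad\text{where }\ \psi_k(\lambda)=4J_k\lambda-(\theta_k\lambda-\zeta_k)^2 .$$

On $[0,1]$ we have $\psi_k'\ge4J_k-2\theta_k^2\ge m$. Hence $X_{ki}X_{kl}\to0$ for $i\ne l$. As $\sum_iX_{ki}=1$, it follows that $\max_iX_{ki}\to1$. Because $X_{k+1}-X_k\to0$, the maximizing index $i$ is eventually constant, and then $Y_{ki}\to1$ too.

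This proves the convergence of both lines. It gives $\theta_k\to\delta\lambda_i$ and, since $g_k^Tp_k=-1$, also $V_k\to1/\lambda_i$. The limit of the ratios follows from (25), and $\lambda_i\le2\gamma$ follows from (i). ∎

The range of $\delta$ in which (23) holds cannot be enlarged by more than a constant factor. The argument is the classical Chebyshev lower bound for Krylov methods [14], arranged so that $\gamma$ is prescribed.

**Theorem 6** *Let $0<\gamma<L$, $m=\gamma/2$ and $\delta\ge17/\sqrt{L\gamma}$. In some dimension there are $f$ and $x_0$ satisfying the Assumption and (4) for which (23) fails at some step.*

**Proof.** For $k\ge1$, let $H$ be diagonal, with entries the $k+1$ extremal points of the Chebyshev polynomial of degree $k$ on $[m,L]$. Give each squared component of $g_0$ the value $\omega/(k+1)$. Then add a total of $1-\omega$ to the squared components belonging to $m$ and $L$, in such a way that (4) holds. Since $m<\gamma<L$, this is possible with some $\omega>0$ independent of $k$.

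Put $\rho=(\sqrt L-\sqrt m)/(\sqrt L+\sqrt m)$. By the alternation property, a polynomial of degree at most $k$ that equals 1 at the origin has modulus at least $\rho^k$ at one of these points. Each of $g_0,\dots,g_k$ is such a polynomial in $H$ applied to $g_0$. So none of them vanishes, and
$$\frac{f(x_k)-f^*}{f(x_0)-f^*}\ge\frac{m\,\omega}{L(k+1)}\,\rho^{2k}.$$
Suppose (23) held in all these examples. Taking $k$th roots and letting $k\to\infty$ would give $1-\delta m/3\ge\rho^2\ge1-4\sqrt{m/L}$. Then $\delta\le12\sqrt2/\sqrt{L\gamma}<17/\sqrt{L\gamma}$, a contradiction. ∎

**Corollary 7** *Suppose that the Assumption holds. Let $\kappa=L/m$ and $0<\tau\le\frac12$, and consider the target $f(x)-f^*\le\tau(f(x_0)-f^*)$.*

*(i) With $\delta=c/\sqrt{L\gamma}$, the Algorithm reaches the target in $O\bigl(\sqrt{\kappa\gamma/m}\,\log(1/\tau)\bigr)$ iterations.*

*(ii) Let $\bar\gamma=L^{1/3}m^{2/3}$. Take steps $x\mapsto x-g/L$ as long as $g^THg>\bar\gamma\|g\|^2$, and then start the Algorithm with $\delta=c/\sqrt{L\bar\gamma}$. From every $x_0$, the target is reached in $O\bigl(\kappa^{2/3}\log(\kappa/\tau)\bigr)$ iterations.*

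**Proof.** Part (i) follows from (23). In (ii), each step of the first phase decreases $f$ and multiplies $\|g\|^2$ by at most $1-\bar\gamma/L=1-\kappa^{-2/3}$. Within $O(\kappa^{2/3}\log(\kappa/\tau))$ steps, this phase therefore ends or reaches the target. In the second phase Theorem 5 applies, with $\delta m=c\kappa^{-2/3}$. ∎

## 4 Discussion

On a quadratic, the step parameter of the method is limited by the geometric mean of $L$ and the initial curvature $\gamma$. Steepest descent with a constant step $\delta>2/\lambda_{\max}(H)$ diverges whenever $g_0$ has a component in the top eigenspace. Under the conditions of Theorem 5, the direction (3) keeps such components under control. By part (iii), the method ends with exactly the rate that steepest descent with step $\delta$ would have along a single eigenvector. We add three remarks.

(1) The case $\gamma=O(m)$ arises for elliptic problems with smooth data. Let $H=(n+1)^2\operatorname{tridiag}(-1,2,-1)$, and let $g_0$ consist of the grid values of a fixed nonzero $C^1$ function on $[0,1]$ that vanishes at both ends. One may take $m=8$ and $L=4(n+1)^2$, and $\gamma$ stays bounded as $n\to\infty$. The condition of [4] requires $\delta=O(n^{-2})$. Theorem 5 allows $\delta$ of order $n^{-1}$ and gives $O(n\log(1/\tau))$ iterations. Computing $\gamma$ costs one extra gradient.

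(2) Since $\theta_k>0$, the direction (3) is a positive multiple of the Dai–Yuan direction [15]. The step $\alpha_kd_k$ given by (2) does not depend on the scaling of $d_k$. So all our results also hold for the Dai–Yuan method with the step (2) and $Q_k=I$.

(3) The results concern quadratics, $Q_k=I$ and exact arithmetic. They describe what this fixed step formula can do, and do not give a faster solver than linear conjugate gradients. We have not computed $c$, and the value implicit in the proof is small. We leave open the best constant and a local version for nonquadratic functions.
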